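# Dynamic Fair Division with Bundle Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indivisible items arrive one at a time, and each must be given on arrival to one of $n$ agents with additive values. The values are drawn from an unknown distribution and are never reported. Benadè, Halpern, and Psomas (2025) show that if agents only rank single items, envy-freeness costs a constant fraction of Pareto efficiency, even for two independent agents. They ask whether comparing small bundles helps. We show that bundle comparisons remove this barrier, even under arbitrary correlation. Our algorithm works for every joint distribution in which no two agents have proportional values. Almost surely, it is exactly envy-free from some time on, and after $T$ items it is Pareto efficient up to a total value of $O(\log T)$. The logarithm is optimal. If every marginal has a density bounded below on some interval, bundles of constant size suffice and the loss stays bounded forever. With exact values, the loss is bounded for every distribution. Our main elicitation tool holds in the worst case: $O(m\log^2 m)$ comparisons determine any additive valuation on $m$ items, up to scale, with total error at most a constant times the largest item value.

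**Keywords:** online allocation • fairness • preference elicitation

## 1. Introduction

A food rescue service must place each donation when it arrives. Over time, it wants no recipient to envy another, and it wants to leave no mutually beneficial trade unrealized. If the service knows the distribution of the recipients' values and observes the value of each donation, these goals are essentially compatible (Zeng and Psomas 2020, Bai and Gölz 2022). In practice it has neither kind of information.

Benadè et al. (2025) study what remains possible when the distribution is unknown and agents only rank a new item against earlier ones. For statistically identical agents, independent or with a common value, they obtain envy-freeness and nearly optimal welfare. For nonidentical agents, rankings are not enough. Their algorithms are roughly $1/e$-Pareto efficient, and they prove that no envy-free algorithm can beat $0.809$. A ranking cannot tell an agent who cares greatly about her favorite items from one who is nearly indifferent.

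Their paper closes by asking whether comparisons between small sets of items allow arbitrarily good approximations for independent agents. We study the general question behind this one. *If agents only ever say which of two bundles they prefer, and nothing is known about how their values are distributed or correlated, how much efficiency must an envy-free algorithm give up?*

### 1.1. Our Contribution

We measure inefficiency by the *Pareto loss*: the largest total gain available from a reallocation that harms nobody. A constant-factor approximation permits a loss of order $T$. Our only standing assumption on the distribution is that no two agents have proportional values.

Our main result is that the optimal loss is $\Theta(\log T)$. A single algorithm is almost surely envy-free at all sufficiently large times and has loss $O(\log T)$ on every distribution (Theorem 3). It is therefore $(1-O(\log T/T))$-Pareto efficient. No smaller rate is possible, even with two agents and a known distribution (Theorem 2).

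We then limit the size of the bundles. Suppose each marginal has a density bounded below on some interval, as in the common-noise model of Benadè et al. and in their $0.809$ lower bound. Then bundles of constant size give *bounded* loss (Theorem 6). This is the best possible order, because their proof that exact efficiency is unattainable also applies to bundle comparisons. Without assumptions on the marginals, any fixed size limit forces the trivial ratio $1/n$ (Theorem 5), whereas any limit that grows with time gives a ratio tending to one.

| Information | Distributions | Pareto loss under envy-freeness |
|---|---|---|
| Single items (Benadè et al. 2025) | Independent agents | $\Omega(T)$ |
| One item against two | Marginal densities bounded below on their supports $[0,b_i]$ | $O(\log^2T)$ |
| Bundles of size $O(1/\ell)$ | Marginal densities bounded below on intervals of length $\ell$ | $O(1)$ |
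| Bundles of fixed size | All | $\Omega(T)$ |
| Bundles of slowly growing size | All | $o(T)$ |
| Arbitrary bundles | All | $\Theta(\log T)$ |
| Exact values | All | $O(1)$ |

All of our upper bounds allow arbitrary correlation. They combine two results. Theorem 1 turns approximate values into exact envy-freeness, with a loss governed by the approximation error. Theorem 4 recovers an arbitrary additive valuation from nearly linearly many comparisons, with optimal error.

Our allocation guarantees are asymptotic, with $n$ and the distribution fixed. The elicitation procedures run in polynomial time, but the allocation algorithm searches a countable list of rules, and we do not bound how long that search takes.

### 1.2. Related Work

Weighted welfare maximization is envy-free with high probability for independent agents with regular distributions (Dickerson et al. 2014, Bai and Gölz 2022). For correlated agents, Zeng and Psomas (2020) achieve exact Pareto efficiency together with, for each pair of agents, envy-freeness with high probability or up to one item. They need exact values and a known distribution of finite support. Section 3 builds directly on their structural theorem.

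For unknown distributions and exact values, the pacing algorithms of Gao et al. (2021) and Yang et al. (2024) have envy and inefficiency $\tilde O(\sqrt T)$. Yang et al. (2026) obtain polylogarithmic total regret for Nash welfare and other generalized means. These bounds hold at finite horizons but do not give exact envy-freeness. To our knowledge, exact envy-freeness with bounded loss was not known for general unknown distributions, even with exact values.

Bundle comparisons have been used in offline fair division by Bu et al. (2024). Lin et al. (2026a) achieve envy-freeness up to one item with logarithmically many comparisons, and Lin et al. (2026b) build auxiliary valuations from comparisons to approximate maximin shares. These works concern fairness alone. Balcan et al. (2016) learn to predict comparisons between sets, and Cohen-Addad et al. (2025) optimize an additive function over any set system with $\tilde O(m^2)$ comparisons.

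We also borrow several classical ideas. Our rulers are approximate versions of the standard sequences of measurement theory (Krantz et al. 1971), and their fine divisions come from differencing, as in Karmarkar and Karp (1982). Keeping a hypothesis until it is refuted is Gold's (1967) identification by enumeration. Our repair rule is an explicit form of the fact that agents with distinct measures admit a strictly envy-free division (see Barbanel 2005).

## 2. Preliminaries

Items $t=1,2,\ldots$ are allocated immediately and irrevocably to agents $\mathcal N=\{1,\ldots,n\}$, where $n\ge2$. The vectors $v_t=(v_{1,t},\ldots,v_{n,t})$ are independent draws from an unknown distribution $D$ on $[0,1]^n$, and $V$ denotes a generic draw. Values are additive: $v_i(S)=\sum_{t\in S}v_{i,t}$. The allocation after $T$ rounds is $A^T$.

We assume throughout that there are no $i\neq j$ and $c\ge0$ with $V_i=cV_j$ almost surely. This holds in all three models of Benadè et al. Some such assumption is necessary, because two proportional agents are envy-free only if their bundles have exactly equal value.

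### 2.1. Ordinal Information

A *comparison* presents an agent with two disjoint sets $S,S'$ of items that have already arrived, possibly including the current one. She truthfully reports the sign of $v_i(S)-v_i(S')$. The *size* of the comparison is $\max(|S|,|S'|)$. As in the general model of Benadè et al., any past item may be used. Their algorithms, unlike ours, need only past items that the agent received herself.

### 2.2. Fairness and Efficiency Notions

An allocation $A$ is *envy-free* (EF) if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$. Its *Pareto loss* is
$$\operatorname{loss}(A)=\max\Big\{\sum_i\big(v_i(A_i')-v_i(A_i)\big):\ v_i(A'_i)\ge v_i(A_i)\text{ for all }i\Big\},$$
where $A'$ ranges over allocations of the same items. It is *$\alpha$-Pareto efficient* if its utility vector, divided by $\alpha$, is undominated. An EF allocation almost surely gives every agent utility $\Omega(T)$, so it is $(1-O(\operatorname{loss}(A)/T))$-Pareto efficient. We do not consider utilitarian welfare, since comparisons reveal nothing about the relative scales of different agents.

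For positive weights $w$, let
$$\operatorname{gap}_w(A)=\sum_{t}\max_i w_iv_{i,t}-\sum_i w_iv_i(A_i).$$
No reallocation raises weighted welfare by more than this amount. Hence
$$\operatorname{loss}(A)\le \operatorname{gap}_w(A)/\min_i w_i. \tag{1}$$

### 2.3. Algorithms

**Definition 1.** An algorithm is *eventually EF with loss $O(L)$* on $D$ if, almost surely, there are finite $T_0$ and $K$ such that $A^T$ is EF and $\operatorname{loss}(A^T)\le KL(T)$ for all $T\ge T_0$.

This implies envy-freeness with high probability. Here and in other almost-sure statements, implied constants may depend on $D$ and on the realization.

## 3. Ideal Weight-Based Algorithms

We first describe the rule we would follow with full information. Given weights $w$, call $w_iv_i$ the *bid* of agent $i$, and let $C_w(v)$ be the set of top bidders. A *lottery* $x$ specifies a distribution $x(\cdot\mid C)$ on each nonempty $C\subseteq\mathcal N$. Allocating according to $x(\cdot\mid C_w(v))$ has gap zero.

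Agents $i$ and $j$ are *tied* under $w$ if $\Pr[w_iV_i=w_jV_j>0]>0$. The connected components of this relation are the *blocks* of $w$. An *$\eta$-rescaling* of $w$ multiplies the weights of each block by a common factor in $[1-\eta,1+\eta]$.

**Lemma 1.** *For every $D$ there are weights $w^*$, a partition of each block into groups, a lottery $x$, and $\eta_0\in(0,1/2]$ with the following properties. For a group $G$, write $M_{iG}=\mathbb E[w_i^*V_i\,x(G\mid C_{w^*}(V))]$.*

1. *Almost surely, $x(G\mid C_{w^*}(V))>0$ only if $G\subseteq C_{w^*}(V)$. Moreover, $M_{iG}$ has the same positive value for all $i\in G$.*
2. *If $i\in H$ and $G\ne H$ are groups, then $M_{iH}/|H|>M_{iG}/|G|$.*
3. *Almost surely, $C_w(V)$ contains a whole group for every $\eta_0$-rescaling $w$ of $w^*$.*

For finite supports, parts 1 and 2 are due to Zeng and Psomas (2020), whose transfers along indifference edges we reuse. Part 3 is what allows the rule to be learned: only the weight ratios within blocks have to be found exactly.

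**Proof.** For a pair $(w,x)$, define
$$P(C)=\mathbb E\big[\max_i w_iV_i\cdot\mathbb I[C_w(V)=C]\big],\qquad M_{ij}=\mathbb E[w_iV_i\,x(j\mid C_w(V))],\qquad B_j=M_{jj}.$$
Then $M_{ij}\le B_j$, with equality exactly when $i$ belongs to every $C$ with $P(C)x(j\mid C)>0$.

Call $(w,x)$ *admissible* if, for all $i\neq j$, either $M_{ij}<B_i$ or $B_i=B_j$. Draw an edge $i\to j$ when $M_{ij}\geq B_i$. In an admissible pair, every edge satisfies $M_{ij}=B_i=B_j$. Also $nB_i\ge\sum_jM_{ij}=w_i\mathbb E[V_i]>0$.

*An admissible pair exists.* The Eisenberg–Gale dual function $\mathbb E[\max_i e^{z_i}V_i]-\sum_i z_i$ is continuous and coercive. Let $z$ minimize it, and put $w_i=e^{z_i}$. Its directional derivatives give
$$\sum_C P(C)\max_{i\in C}d_i\ge\sum_i d_i\qquad\text{for all }d\in\mathbb R^n.$$
The left side is the support function of the polytope of vectors $B$ attainable by lotteries. So some lottery has $B=(1,\ldots,1)$.

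Choose an admissible pair $(w^*,x)$ with the fewest edges. A *transfer* along $i\to j$ moves probability $\varepsilon x(j\mid C)/B_j$ from $j$ to $i$ for every $C$ with $P(C)>0$. This shifts $\varepsilon$ from $B_j$ to $B_i$. For small $\varepsilon$, any fixed collection of transfers is feasible and preserves all strict inequalities.

*Every edge lies on a cycle.* For each ordered pair of agents joined by a directed path, transfer along one such path. Then $B_i$ changes by $\varepsilon$ times the number of agents reachable from $i$ minus the number that reach $i$. An edge $i\to j$ within a strongly connected component keeps $B_i=B_j$. An edge between components now has $B_i>B_j\ge M_{ij}$ and disappears. By minimality, there are no edges of the second kind.

*The edges are transitive.* Suppose $i\to j\to k$ with $i\ne k$. Transfer along a cycle containing $j\to k$. This leaves $B$ unchanged, so by minimality $i\to j$ remains an edge. Agent $j$ now receives a share of every $C$ that had $P(C)x(k\mid C)>0$. Hence $i$ belongs to all these sets, and $i\to k$ was an edge.

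The graph is therefore a disjoint union of cliques. Take these as the groups. Members of a group are tied, and parts 1 and 2 follow.

For part 3, first divide each $x(G\mid C)$ with $P(C)>0$ equally among the members of $G$. This changes neither $B$ nor the edges. Now let $w$ be an $\eta$-rescaling of $w^*$. Almost surely, either $V=0$ or $C_{w^*}(V)$ lies in one block. Thus $\Pr[C_w(V)\ne C_{w^*}(V)]\to0$ as $\eta\to0$, uniformly in $w$, and all $P(C)$ and $M_{ij}$ converge to their values at $w^*$.

Each group $G$ has a set $C$ with $P(C)x(G\mid C)>0$. For small $\eta$, a slight redivision of that share makes the $B_i$, $i\in G$, exactly equal under $w$. The resulting pair is admissible and has edges only within groups. By minimality it has all of them, so $C_w(V)$ almost surely contains a group. This property is closed in $w$. Applying the argument to a countable dense set of rescalings therefore gives it for all rescalings simultaneously. □

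## 4. Allocating with Estimated Values

Let *epoch $k$* consist of rounds $2^k<t\le2^{k+1}$. Fix a nondecreasing function $L\ge1$ such that $L(t)/t$ is nonincreasing and tends to zero.

**Definition 2.** An *$L$-meter* for agent $i$ is a deterministic elicitation procedure that does not depend on the allocation. In epoch $k$, it outputs an estimate $f_{i,k}(t)\ge0$ for every $t\le2^{k+1}$, at the start of the epoch for old items and on arrival for new ones. Almost surely, there must be a *unit* $u_i>0$ for which the errors
$$e_{i,k}=\sum_{t\le2^{k+1}}|u_if_{i,k}(t)-v_{i,t}|$$
satisfy $e_{i,k}=o(L(2^k))$ and $\sum_{j\le k}e_{i,j}=O(L(2^k))$.

The algorithm does not know the units. We write $e_k=\sum_ie_{i,k}$, and $f_i$ for the estimates of the current epoch.

**Theorem 1.** *Given an $L$-meter for every agent, Algorithm 1 is eventually EF with loss $O(L)$ on every $D$. In particular, with exact values its loss is $O(1)$.*

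The algorithm follows a *plan* until the estimates refute it. A plan consists of:

- A partition into blocks, refined by a partition into groups.
- For each set $C$ containing a group, a rational distribution $x(\cdot\mid C)$ over the groups contained in $C$.
- A rooted tree on each block. Each root has a positive rational weight. Every other agent $i$ has a rational threshold $a_i>0$ and a closed interval $I_i\subset(0,\infty)$ with rational endpoints.
- Positive rationals $c_1,\ldots,c_n$.

There are countably many plans. In epoch $k$, a plan determines weights $\hat w$ as follows. Roots have their specified weights. An agent $i$ with parent $j$ has
$$\hat w_i=\hat w_j\cdot\operatorname{median}\Big\{\frac{f_j(t)}{f_i(t)}:\ t\le2^k,\ f_i(t)\ge a_i,\ \frac{f_j(t)}{f_i(t)}\in I_i\Big\},$$
where ratios are counted with multiplicity and an empty median is one. A plan has two ways to allocate item $t$.

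**Regular step.** Let $\hat b_i=\hat w_if_i(t)$ and $\varepsilon_t=L(t)/t$. Find a group $G_0$ maximizing $\min_{i\in G}\hat b_i$, and call the maximum $\sigma$. Let $\hat C_t$ consist of the agents in the block of $G_0$ with $\hat b_i\ge\sigma-\varepsilon_t$. Draw a group from $x(\cdot\mid\hat C_t)$. Give the item to its member $i$ who has spent the least in the current phase, breaking ties by index, and add $\hat b_i$ to her spending.

**Repair step.** Pick a uniformly random agent $i$ and give her the item with probability $z_i=\min(1,c_if_i(t))$. Otherwise, give it to a uniformly random agent.

> **Algorithm 1** (Plan and Audit)
>
> Allocate the first two items arbitrarily. Go through a list in which every plan appears infinitely often, running the following *phase* for each entry.
>
> Let $s$ be the number of items allocated so far. For $t=s+1,s+2,\ldots$:
>
> 1. If the phase has had fewer than $s^2L(t)$ repair steps, take a repair step. Otherwise, take a regular step.
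> 2. If $t\ge s^3L(t)$, audit the whole allocation $A^t$. End the phase unless both conditions hold:
>    - (A1) $f_i(A_i^t)-f_i(A_j^t)\ge L(t)$ for all $i\ne j$.
>    - (A2) $\hat w\in[1/s,s]^n$, and $\operatorname{gap}_{\hat w}(A^t)$, computed from the estimates $f$, is at most $s^3L(t)$.

**Lemma 2.** *If some phase never ends, the allocation is eventually EF with loss $O(L)$.*

**Proof.** Every large $T$ is an audit time. Let $k$ be its epoch. By (A1), $v_i(A^T_i)-v_i(A^T_j)\ge u_iL(T)-e_k$, which is eventually positive. By (A2), the true gap at weights $\hat w_i/u_i$ is at most $s^3L(T)+O(se_k)$. Since $s$ is fixed, (1) finishes the proof. □

It remains to find a plan that passes all audits when started late enough. Take the blocks, groups, and lottery of Lemma 1, viewing $x$ as a lottery over groups. Replace $x$ by a nearby rational lottery that preserves parts 1 and 2, and define it arbitrarily on sets of probability zero. The following lemmas choose the other parameters.

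We attach an independent random seed to each round. A phase with a given plan and start $s$ is then defined whether or not the algorithm reaches it. As there are countably many plans, almost-sure statements hold for all of them at once, so our choice may depend on the realized units. Implied constants below never depend on $s$ or $T$.

**Lemma 3.** *For every $\eta\in(0,\eta_0]$, almost surely the trees and their parameters can be chosen so that, for some $\eta$-rescaling $w$ of $w^*$ and all large $k$,*
$$|\hat w_i/u_i-w_i|=O(e_k/2^k)\qquad\text{for all }i.$$

**Proof.** Use spanning trees of the tie relation. Give each root $r$ a rational weight with $\hat w_r/(u_rw_r^*)\in[1-\eta,1+\eta]$. Let $w$ be the rescaling with $w_r=\hat w_r/u_r$.

Consider $i$ with parent $j$, and put $\rho=w_i^*/w_j^*$. Choose $a>0$ and then $\alpha\in(0,\rho)$ so that
$$\pi:=\Pr[V_i\ge2a,\ V_j=\rho V_i]>0,\qquad \Pr[V_i>0,\ 0<|V_j/V_i-\rho|\le2\alpha]<\pi/2.$$
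Choose $a_i\le a/u_i$. Choose $I_i$ so that $(u_j/u_i)I_i$ is a neighborhood of $\rho$ inside $[\rho-\alpha,\rho+\alpha]$.

By Markov's inequality, all but $\pi2^k/8$ of the first $2^k$ items have total estimation error at most $8e_k/(\pi2^k)=o(1)$. Call these items accurate. By the law of large numbers, for large $k$ the accurate items entering the median include at least $3\pi2^k/4$ with $v_{j,t}=\rho v_{i,t}$, and fewer than $\pi2^k/2$ others. Accurate exact ties are thus a strict majority of all entries. The median is therefore $\rho u_i/u_j+O(e_k/2^k)$. Induct down the tree. □

Fix such parameters. Let $b_i=w_iv_{i,t}$ be the true bids in round $t$, and let $p=\max_ib_i$. Define the bid error and the shortfall by
$$d_t=\max_i|\hat b_i-b_i|,\qquad \Delta_t=p-\min_{i\in\hat C_t}b_i.$$
Neither depends on $s$. By Lemma 3, the $d_t$ in epoch $k$ sum to $O(e_k)$ for large $k$.

**Lemma 4.** *Almost surely, $\sum_{t\le T}(d_t+\Delta_t)=O(L(T))$.*

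**Proof.** The bound for $d_t$ follows from Definition 2. By part 3 of Lemma 1, $|\sigma-p|\le d_t$. Hence any $j\in G_0$ and $i\in\hat C_t$ satisfy
$$b_j\ge p-2d_t,\qquad b_i\ge p-2d_t-\varepsilon_t. \tag{2}$$
It follows that $b_j-b_i\le\max(4d_t,2\varepsilon_t)$. Agents $i$ and $j$ share a block, so $|b_j-b_i|$ is within a factor of two of $\gamma_{ij,t}=|w_i^*v_{i,t}-w_j^*v_{j,t}|$. Therefore
$$\Delta_t\le6d_t+2\sum_{i,j}\gamma_{ij,t}\,\mathbb I[\gamma_{ij,t}\le4\varepsilon_t].$$

Fix $i,j$. The $\gamma_{ij,t}$ are independent copies of one bounded variable $\gamma$. A given value $\gamma>0$ is at most $4L(t)/t$ for at most $4L(T)/\gamma$ rounds $t\le T$. Thus
$$\sum_{t\le T}\mathbb E\big[\gamma\,\mathbb I[\gamma\le4\varepsilon_t]\big]\le4L(T).$$
Partial sums of independent, nonnegative, uniformly bounded variables are almost surely $O(1+\text{their expectation})$, which proves the claim. □

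We next count the repair steps up to an audit time $T$, for $s\ge3$. There are at most $s^2L(T)+1$, so there is a last regular step $t_0$. At $t_0$ the count is at least $s^2L(t_0)$, which in particular is at most $t_0$. Hence $s^2L(T)\le s^2L(t_0)T/t_0\le s^2L(t_0)+T-t_0$, and so
$$s^2L(T)\le\#\{\text{repair steps}\}\le s^2L(T)+1. \tag{3}$$
Let $R_j$ be the set of items that $j$ receives in regular steps of the phase up to time $T$.

**Lemma 5.** *If $\eta$ is small enough, then almost surely, for all large $s$, all audit times $T$, and all $i\neq j$, we have $v_i(R_j)-v_i(R_i)\le O(L(T))$.*

**Proof.** Suppose first that $i$ and $j$ share a group. Their spendings differ by at most the largest estimated bid so far, which is $O(L(T))$. On each item given to the group, every member's true bid is within $d_t+\Delta_t$ of the amount spent. By Lemma 4, the three numbers
$$w_iv_i(R_i),\qquad w_iv_i(R_j),\qquad w_jv_j(R_j) \tag{4}$$
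differ by $O(L(T))$, as required.

For agents in different groups, fix a small $\zeta>0$. Call an item *clear* if, under $w^*$, every bid below the top is at least $\beta$ below it. Choose $\beta>0$ so that an item is clear with probability greater than $1-\zeta$. Choose $\eta$ with $\eta\max_iw_i^*\le\beta/4$. A clear nonzero item then has the same top bidders under $w$, all in one block, with margin at least $\beta/2$.

For such an item, suppose also that $d_t\le\varepsilon_t/2$ and $2\varepsilon_t<\beta/2$. By (2), $\hat C_t$ contains only top bidders. It contains all of them, since each has $\hat b_i\ge p-d_t\ge\sigma-\varepsilon_t$. By Markov's inequality, $d_t>\varepsilon_t/2$ in only $O(2^ke_k/L(2^k))=o(2^k)$ rounds of epoch $k$. So, for large $T$, we have $\hat C_t=C_{w^*}(v_t)$ for all but $2\zeta T$ of the nonzero items.

Let $G_t^*$ be the group drawn from $x(\cdot\mid C_{w^*}(v_t))$ using the seed of round $t$. For $j\in G$, consider the regular steps at whose start $j$ is next in line in $G$, and let $N_j$ be their number. Whether $t$ is such a step is determined before round $t$, and the pairs $(v_t,G_t^*)$ are i.i.d. By Azuma's inequality and Borel–Cantelli, for all large $T$ and all $s\le T$, the sum of $w_i^*v_{i,t}\mathbb I[G_t^*=G]$ over these steps is within $T^{2/3}$ of $N_jM_{iG}$. Therefore
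$$w_i^*v_i(R_j)=N_jM_{iG}\pm O(\zeta T),$$
where the implied constant depends only on $D$.

By (4) and part 1 of Lemma 1, the $N_j$ within a group differ by $O(\zeta T)$. They sum to the number of regular steps, which is at least $(1-3/s)T$ by (3). For large $s$, it follows that $N_j=T/|G|\pm O(\zeta T)$. Thus, for $i\in H\ne G$,
$$w_i^*\big(v_i(R_i)-v_i(R_j)\big)\ge\Big(\frac{M_{iH}}{|H|}-\frac{M_{iG}}{|G|}-O(\zeta)\Big)T.$$
This is positive for small $\zeta$, by part 2 of Lemma 1. □

**Lemma 6.** *There is $\delta>0$ for which, almost surely, the $c_i$ can be chosen with the following property. For all large $s$, all audit times $T$, and all $i\ne j$, the repair steps of the phase contribute at least $\delta s^2L(T)-O(L(T))$ to $v_i(A^T_i)-v_i(A^T_j)$.*

**Proof.** Let $\|\cdot\|$ be the $L^2$ norm, and put $c=\min_j\|V_j\|$ and $c_i^*=c/\|V_i\|\le1$. No two agents are proportional, so the Cauchy–Schwarz inequality is strict. For some $\delta>0$ and all $i\ne j$,
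$$\mathbb E[V_i(c_i^*V_i-c_j^*V_j)]=c\Big(\|V_i\|-\frac{\mathbb E[V_iV_j]}{\|V_j\|}\Big)\ge4n\delta.$$
Choose $c_i$ with $|c_i/u_i-c_i^*|\le\delta$. Then $|z_i-c_i^*v_{i,t}|\le\delta+O(|u_if_i(t)-v_{i,t}|)$.

Conditional on all values, a repair step contributes $v_{i,t}(z_i-z_j)/n$ in expectation. The repair times are deterministic given $s$. Apply Hoeffding's inequality to the first $N$ of them twice, once over the values and once over the seeds, allowing a deviation of $\delta N$ each time. The failure probabilities $e^{-\Omega(N)}$ are summable over all $s$ and $N\ge s^2$. For large $s$, the total contribution is thus at least $4\delta N-2\delta N-2\delta N/n-O(L(T))$. Now apply (3). □

**Proof of Theorem 1.** Start the plan just constructed at a large time $s$. Let $T$ be an audit time, in epoch $k$. The first $s$ items create envy at most $s$. By Lemmas 5 and 6,
$$u_i\big(f_i(A_i^T)-f_i(A_j^T)\big)\ge\delta s^2L(T)-s-O(L(T))-e_k,$$
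so (A1) holds once $s$ is large.

By Lemma 4 and (3), $\operatorname{gap}_w(A^T)=O(s^2L(T))$. By Lemma 3, the estimated gap differs from this by $O(e_k)$, and $\hat w$ converges to a positive vector. So (A2) also holds once $s$ is large.

If every phase ended, this plan would be started at arbitrarily large times and would eventually pass all audits, a contradiction. Some phase therefore never ends, and Lemma 2 applies. □

## 5. Bundles of Unbounded Size

We now determine how much is lost by replacing exact values with comparisons. We begin with the lower bound.

**Theorem 2.** *For every nonnegative $h(T)=o(\log T)$, there is a distribution $D$ for two agents on which no comparison algorithm is eventually EF with loss $O(h)$. This holds even if the algorithm knows $D$ and makes any number of comparisons of any size.*

**Proof.** Each item has a *level* $l\ge0$, drawn with probability $0.9\cdot10^{-l}$. Level-zero items have value one to both agents. We divide the positive levels into *stages*, where stage $r$ consists of $l_{r-1}<l\le l_r$.

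Set $l_0=0$ and $\delta_1=1$. Given $\delta_r$, choose $l_r>10l_{r-1}$ so large that
$$l_r\delta_r/20\ge r(1+h(T_r)),\qquad\text{where }T_r=20^{l_r}.$$
Within stage $r$, put $\eta_{l_r}=\delta_r/4$ and $\eta_{l-1}=\eta_l/20^l$. An item of level $l$ in this stage has value $\delta_r/2$ to agent 2. Its value to agent 1 is $\eta_l$ or $\delta_r-\eta_l$, according to a fair coin. Let $\delta_{r+1}$ be the smallest $\eta_l$ of the stage. All values of agent 1 defined so far are integer multiples of $\delta_{r+1}$.

Call level $l$ *useful* if the first item of level at least $l$ has level exactly $l$ and arrives by time $20^l$. Because the geometric distribution is memoryless, the first condition holds independently across levels with probability $0.9$. The second fails with probability at most $e^{-2^l}$. Almost surely, the useful levels have density $0.9$.

Consider the first item of a useful level $l$ in stage $r$. Fewer than $20^l$ items precede it, and agent 1 values each within $\eta_l/20^l$ of a multiple of $\delta_r$. No signed sum of their values lies in $[\eta_l,\delta_r-\eta_l]$. So no comparison reveals the new item's coin.

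With conditional probability $1/2$, this item goes to the agent who values it less, wasting at least $\delta_r/4$. The levels with such a mistake almost surely have density $0.45$. For all large $r$, stage $r$ therefore produces at least $0.3l_r$ mistakes by time $T_r$. Reversing them raises total utility by at least $r(1+h(T_r))\geq 1$.

If the reversal harms one agent, compensate her with level-zero items from the other, rounding up. This takes at most $l_r$ items, and in an EF allocation each agent holds $\Omega(T_r)$ of them. Since the total gain is at least one, neither agent ends up worse off. Hence, for all large $r$, either $A^{T_r}$ is not EF or its loss exceeds $rh(T_r)$. □

Our main result matches this bound.

**Theorem 3.** *There is a comparison algorithm that is eventually EF with loss $O(\log T)$ on every $D$. It asks each agent $O(T\log^2T)$ comparisons in the first $T$ rounds.*

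By Theorem 1, it suffices to construct a meter. We fix one agent and drop her index. The main step is a worst-case statement.

**Theorem 4.** *Let $v$ be any nonnegative additive valuation on $m$ items, with largest item value $v_{\max}$. Using $O(m\log^2m)$ comparisons and polynomial time, one can compute shares $\xi_g\ge0$ that sum to one and satisfy*
$$\sum_{g=1}^m\big|\xi_g\,v([m])-v(g)\big|\le350\,v_{\max}.$$

The error is optimal up to the constant. Indeed, the valuations $v(g)=1+\eta2^{g-m}$ with $0<\eta<1/2$ all give the same answer to every comparison.

A *signed bundle* is a formal difference of two disjoint bundles. Sums of signed bundles on disjoint items can be compared with one query, by moving negative terms to the other side. Fix a bundle $U$ to serve as a reference.

**Definition 3.** A *$\delta$-ruler* is a set of items, together with a family of signed bundles of these items with nonnegative values, called *ticks*, and a search procedure. Given a signed bundle $X$ disjoint from the ruler with $0\le v(X)\le v(U)$, the search compares $X$ with $O(\log m)$ ticks. It returns a *copy* of $X$, meaning a tick with value in $[v(X)-\delta,v(X)]$.

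We do not need to know $\delta$ or the values of the ticks.

**Lemma 7.** *Suppose $U$, a bundle $X$ with $v(X)\le v(U)$, and three $\delta$-rulers are pairwise disjoint. With $O(r\log m)$ comparisons, one can find $\xi\in[0,1]$ such that*
$$|\xi v(U)-v(X)|\le4\delta+2^{-r}v(U).$$
*Each comparison sets one term against at most two, where every term is $X$, $U$, or a tick.*

**Proof.** Let $X_0=X$. Given $X_j$, number the rulers so that the second and third are disjoint from it. Make a copy $X'$ of $X_j$ on the second ruler.

If $v(X_j)+v(X')\le v(U)$, let $X_{j+1}$ be a copy of $X_j+X'$ on the third ruler. Then $v(X_j)$ is within $\delta$ of $v(X_{j+1})/2$.

Otherwise $v(X_j)>v(U)/2$. Make a copy $Y$ of $U-X_j$ on the second ruler, a copy $Y'$ of $Y$ on the third, and a copy $X_{j+1}$ of $Y+Y'$ on the first. Then $v(X_j)$ is within $2\delta$ of $v(U)-v(X_{j+1})/2$.

Set $\xi_r=0$. Working backward, set $\xi_j=\xi_{j+1}/2$ in the first case and $\xi_j=1-\xi_{j+1}/2$ in the second. Each step halves the error and adds at most $2\delta$. Output $\xi_0$. □

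The difficulty is that the items may not support a fine ruler. We show that in that case they fall into correspondingly few clusters of nearly equal value, so few measurements are needed.

**Proof of Theorem 4.** For $m\le16$, equal shares suffice. Otherwise, sort the items and set aside between one and sixteen of the most valuable, leaving a multiple of sixteen. Write the rest in increasing order in rows of eight. Let $y_{r,c}$ be the value in row $r$ and column $c$. By telescoping,
$$\sum_r|y_{r,c}-y_{r,c'}|\le v_{\max}\qquad\text{for all }c,c'. \tag{5}$$

*Clustering.* A *cell* is a run of an even number of consecutive rows. Its *width* is the value of its last item minus that of its first. Start with cells of two rows, and repeatedly merge the two adjacent cells whose union has the smallest width. Widths can be compared because every cell begins in column 1 and ends in column 8. The widths of successive merges never decrease.

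Within each column of a cell, match the more valuable half to the less valuable half. The difference of a matched pair is a *piece*, and its value is at most the width of the cell. Let $\sigma_c$ be the total value of the column-$c$ pieces in cells of more than two rows. By (5), $|\sigma_c-\sigma_{c'}|\le v_{\max}$. Stop merging once $\sigma_6,\sigma_7,\sigma_8\ge v_{\max}$, which we test against the top item.

Let $\mathcal P$ be the last partition that fails this test. In $\mathcal P$ we have $\sigma_1<2v_{\max}$, and the column-1 pieces of two-row cells total at most $v_{\max}$. In one column of one cell, the pieces sum to the total absolute deviation from the median. The total absolute deviation from the mean is at most twice that. So replacing each value in column 1 by the mean of its cell's column-1 items causes total error at most $6v_{\max}$.

*Measuring.* If the test never succeeds, $\mathcal P$ is a single cell, and we already know its mean up to scale. Otherwise, let $\delta$ be the width of the final merge. Any two adjacent cells of $\mathcal P$ have joint width at least $\delta$. Hence $\lfloor|\mathcal P|/2\rfloor\delta\le v_{\max}$, and
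$$|\mathcal P|\,\delta\le3v_{\max}. \tag{6}$$

Let $U$ be column 2. For $c=3,4,5$, form a ruler whose ticks are a prefix of column $c$ plus a prefix of the list of pieces counted in $\sigma_{c+3}$ after the final merge. Column $c$ is worth at least $v(U)$, so one binary search leaves a remainder of at most $v_{\max}$. The pieces total at least $v_{\max}$ and are each at most $\delta$, so a second search leaves at most $\delta$. These are three disjoint $\delta$-rulers.

Apply Lemma 7, with $r=2\lceil\log_2m\rceil$, to the column-1 part of each cell of $\mathcal P$. By (6), the errors total at most $13v_{\max}$. Divide each measurement equally among the items measured.

*Finishing.* In both cases we have estimates for column 1 that, after multiplication by a common scale, have total error at most $19v_{\max}$. Use the same estimate throughout each row, and use zero for the items set aside. By (5), the error is at most $(8\cdot19+7+16)v_{\max}=175v_{\max}$. Rescaling to the true total at most doubles it. If all estimates are zero, then $v([m])\le175v_{\max}$ and equal shares suffice.

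Sorting and merging with a heap take $O(m\log m)$ comparisons. The measurements take $O(m\log^2m)$. □

Different epochs produce estimates on different scales. The next lemma aligns them.

**Lemma 8.** *Suppose estimates $F_k\geq0$ and unknown scales $\lambda_k\geq0$ have errors $E_k=\sum_{t\le2^{k+1}}|\lambda_kF_k(t)-v_t|$ with $\sum_kE_k/2^k<\infty$. Then the estimates can be rescaled online so that, almost surely, their errors in a single unit are $O(\sum_{j\ge k}2^{k-j}E_j)$.*

**Proof.** Let $f_{k+1}$ be the multiple of $F_{k+1}$ that has the same total as $f_k$ on the first $2^{k+1}$ items. If either total is zero, take $f_{k+1}=F_{k+1}$. The true total is $\Theta(2^k)$, so this happens only finitely often.

Write $\lambda_kF_k=u_kf_k$. Comparing totals gives $u_{k+1}/u_k=1+O((E_k+E_{k+1})/2^k)$. Hence $u_k$ converges to some $u>0$, and $|u/u_k-1|=O(\sum_{j\ge k}E_j/2^j)$. Replacing $u_k$ by $u$ adds $O(2^k|u/u_k-1|)$ to the error. □

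**Proof of Theorem 3.** At the start of epoch $k$, apply Theorem 4 to the first $m=2^k$ items. Reorder the shares to agree with the agent's ranking, and average them over items of equal value. Neither operation increases the total error.

Let $F_k(y)$ be the share of the most valuable of these items with value at most $y$, or zero if there is none. We can evaluate $F_k$ on a new item by binary search, using only single-item comparisons. The function $\phi=v([m])F_k$ is nondecreasing, takes values in $[0,351]$, and has total error at most $350$ on the old items.

To bound the error on new items, write
$$|\phi(y)-y|=\int_0^{351}\mathbb I[y\in J_\theta^-\cup J_\theta^+]\,d\theta,$$
where $J_\theta^-=\{y\le\theta:\phi(y)>\theta\}$ and $J_\theta^+=\{y>\theta:\phi(y)\le\theta\}$. By monotonicity, these sets are intervals extending left and right from $\theta$. Each belongs to a nested family of intervals that depends only on $\theta$.

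Let $N(J)$ count the items of the previous epoch with value in $J$, and let $\mu(J)=(m/2)\Pr[V\in J]$. Let $Z_\theta^\pm\geq0$ be the supremum of $\mu(J)-4N(J)$ over the corresponding family, including the empty interval.

For an integer $l\geq0$, intersect all members with $\mu(J)\ge2^l$, if there are any. The intersection also has $\mu\ge2^l$. By a Chernoff bound, it contains at least $2^{l-1}$ items except with probability $e^{-2^l/8}$. In that case, every member with $2^l\le\mu(J)<2^{l+1}$ satisfies $\mu(J)\le4N(J)$. Hence $Z_\theta^\pm$ has second moment bounded by an absolute constant, and so does
$$W_k=\int_0^{351}(Z_\theta^-+Z_\theta^+)\,d\theta.$$
The $W_k$ are independent, because each depends on a different epoch. Integrating $\mu(J_\theta^\pm)\le4N(J_\theta^\pm)+Z_\theta^\pm$ gives
$$(m/2)\,\mathbb E_V|\phi(V)-V|\le1400+W_k. \tag{7}$$

Given the past, the total error on the $m$ new items has mean at most $2800+2W_k$ and variance at most $351$ times that. Thus $E_k\le3150+2W_k+Y_k$, where the $Y_k$ are martingale differences with bounded second moments. Apply the strong law for martingales to $W_k-\mathbb E W_k$ and to $Y_k$. Almost surely,
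$$E_k=o(k)\qquad\text{and}\qquad\sum_{j\le k}E_j=O(k).$$
Lemma 8 preserves both bounds, so we have a $(1+\ln t)$-meter. Theorem 1 completes the proof. □

## 6. Bundles of Bounded Size

If the distribution is arbitrary, a fixed limit on bundle size allows no better guarantee than the ratio $1/n$ that envy-freeness already implies.

**Theorem 5.** *Fix $n$, $q$, and $\varepsilon>0$. No algorithm using comparisons of size at most $q$ is EF and $(1/n+\varepsilon)$-Pareto efficient with high probability on every $D$.*

**Proof.** Fix a small $\gamma>0$. An item has type $\tau\in\{1,\ldots,n\}$ with probability proportional to $((q+1)/\gamma)^\tau$. For $c=1,\ldots,n$, define a valuation
$$\varphi_c(\tau)=\begin{cases}(q+1)^{-\tau}&\text{if }\tau\le c,\\ \gamma^n(q+1)^{-\tau}&\text{if }\tau>c.\end{cases}$$
Type $c$ accounts for a $1-O(\gamma)$ fraction of the expected value under $\varphi_c$. Under every $\varphi_c$, one item outweighs $q$ items of later types. So all these valuations give the same answers to comparisons of size at most $q$.

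Consider the $n!$ ways of assigning the valuations to the agents, one each. The algorithm behaves identically on all of them, so with high probability its allocation is EF under all of them. Every agent then gets at least $1/n$ of the total value under each $\varphi_c$. She therefore gets at least a $1/n-O(\gamma)$ fraction of every type, and hence at most a $1/n+O(\gamma)$ fraction. Giving type $c$ to the agent with valuation $\varphi_c$ would give everyone a $1-O(\gamma)$ fraction of her total value. □

This example relies on large gaps between possible values. Say that $V_i$ *fills* an interval $I$ if, for some $c>0$, we have $\Pr[V_i\in J]\ge c|J|$ for all intervals $J\subseteq I$.

**Theorem 6.** *In each case below, under arbitrary correlation, there is an eventually EF algorithm that uses polylogarithmically many comparisons per item on average.*

*(a) If each $V_i$ takes values in an interval $[0,b_i]$ that it fills, comparisons of one item against at most two give loss $O(\log^2T)$.*

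*(b) If each $V_i$ fills some interval of a given length $\ell$, comparisons of size at most $3\lceil4/\ell\rceil$ give loss $O(1)$.*

*(c) For any nondecreasing unbounded $q(t)\ge1$, comparisons of size at most $q(t)$ in round $t$ give loss $o(T)$ on every $D$.*

In (a) and (b), the algorithm knows neither the intervals nor the constants $c$. The loss in (b) cannot be reduced to zero. The proof of Theorem 1 of Benadè et al. uses only that the first item is allocated without information about its values, and this remains true here for continuous distributions.

**Proof.** We construct meters and apply Theorem 1.

For (a) and (b), let $m=2^k$, and let $U$ be the most valuable of the first $m$ items. We build five disjoint $\delta$-rulers from these items, valid for all large $k$. For any other item $X$, three rulers avoid both $X$ and $U$. We measure $X$ by Lemma 7 with $r=2k$. The item $U$, and any item more valuable than it, receives the estimate one.

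Writing $p_\theta=\Pr[V>\theta]$, the expected error from this truncation, summed over all epochs, is
$$\int_0^1\sum_k2^kp_\theta(1-p_\theta)^{2^k}\,d\theta=O(1).$$
Apart from this almost surely summable term, $E_k=O(m\delta+1/m)$.

**(a)** Split the items by arrival order into five nearly equal parts and sort each. The ticks are single items and the empty bundle. By a union bound and Borel–Cantelli, there is $\delta=O(k/m)$ such that, for all large $k$, every interval of length $\delta$ in $[0,b]$ contains a value from each part. So $E_k=O(k)$, and Lemma 8 yields a $(2+\ln t)^2$-meter.

**(b)** Put $\delta=1/(k^2m)$. Choose, by arrival order, $5\lceil4/\ell\rceil$ pairs of sets $(S,S')$, all disjoint, with $|S|=\Theta(m)$ and $|S'|=k^4$. For each pair, sort the nonnegative differences $g-g'$ with $g\in S$ and $g'\in S'$, together with the empty bundle. This takes $O(mk^5)$ comparisons of size at most two.

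We claim that, for large $k$, each list has an entry with value in $[y-\delta,y]$ for every $y\in[0,\ell/2]$. Let $I$ be the filled interval. Each successive value in $S'$ has probability bounded away from zero of landing in the lower half of $I$, at distance at least $\delta$ from the previous ones. So $S'$ has $\Omega(k^4)$ such values, except with probability $e^{-\Omega(k^4)}$.

Given an interval $J\subseteq[0,\ell/2]$ of length $\delta/2$, its translates by these values are disjoint subintervals of $I$. The set $S$ misses all of them with probability at most $e^{-\Omega(mk^4\delta)}=e^{-\Omega(k^2)}$. A union bound over a grid of $O(k^22^k)$ intervals, followed by Borel–Cantelli, proves the claim.

Give each ruler $\lceil4/\ell\rceil$ lists, and let a tick be a sum of one entry from each. To search, take from each list in turn the largest entry that does not exceed the remainder. Each step either reduces the remainder by at least $\ell/4$ or leaves at most $\delta$. These are therefore $\delta$-rulers. A comparison involving three ticks has at most $3\lceil4/\ell\rceil$ items on each side. Since $m\delta=k^{-2}$, the $E_k$ are summable. Lemma 8 preserves summability, so we have a meter with $L=1$.

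**(c)** In epoch $k$, use the rescaled estimator that the meter of Theorem 3 builds from the first $2^\kappa$ items, where $\kappa=\min(k,\lfloor\log_2q(2^k)\rfloor)$. This respects the size limit. By (7) and the proof of Lemma 8, its mean error on a fresh draw is $O(\kappa2^{-\kappa})$ for large $\kappa$.

The estimator is bounded and monotone, so its error, as a function of the value, has bounded variation. The Dvoretzky–Kiefer–Wolfowitz inequality says that an empirical distribution function from $N$ samples has uniform error above $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}$ (Massart 1990). Hence, almost surely, $e_k=O(\alpha_k2^k)$ for the known sequence
$$\alpha_k=\kappa2^{-\kappa}+\sqrt{k/2^k}\longrightarrow0.$$
Choose a concave nondecreasing $L:[0,\infty)\to[1,\infty)$ with $L(t)=o(t)$ and $\sum_{j\le k}\alpha_j2^j=o(L(2^k))$. This gives an $L$-meter. □

## 7. Conclusion

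The constant-factor cost of ordinal information in dynamic fair division comes from restricting comparisons to single items. With bundles, exact envy-freeness costs only a logarithmic total loss for arbitrary unknown distributions. Under a mild density condition, it costs only a bounded loss, using bundles of constant size.

The main limitation is the search over plans, which gives no useful bound on when envy-freeness begins. When no two agents are tied, the regular steps of the plan we construct simply maximize estimated weighted welfare, which suggests that a direct estimate of the weights could replace the search. Finding an efficient replacement in general is open. So is the question of whether one item against two already gives bounded loss. Finally, we assume that agents answer exactly and truthfully, and our rulers depend on both assumptions.
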